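# Stable piecewise linear invariants and equivariant neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invariant layer of a neural network should forget the group action and nothing else. We determine how well piecewise linear maps can do this. For every orthogonal representation $V$ of a finite group $G$ we construct an invariant piecewise linear map that preserves all distances between orbits up to a factor
$$O\Big(\sqrt{\min(\log 2|G|,\ \dim V\log(2\dim V))}\Big).$$
The general bounds previously known to us are polynomial in $|G|$, or exponential in a power of $\dim V$. Our first bound is optimal up to a constant, and the second up to a factor $\sqrt{\log\dim V}$. The map is computed exactly by an equivariant ReLU network with two hidden layers.

## 1. Introduction

Gibson, Tubbenhauer and Williamson [GTW] study equivariant neural networks through piecewise linear maps between representations. They show that such maps carry information from one simple representation to another, that normal subgroups dictate the direction, and that everything flows towards the trivial representation.

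These results say *whether* information can flow. We ask *how much of it arrives*. An invariant network sees at most the orbit of its input. Ideally, its outputs are far apart exactly when the orbits are far apart. We show that this can be arranged with a very small loss, for every finite group and every representation.

### 1.1. What we prove

Start with $\mathbb Z/2\mathbb Z$ acting on $\mathbb R$ by a sign. Both $x^2$ and $|x|$ separate the orbits. However, the polynomial sends the orbits of $0$ and $\epsilon$ to points at distance $\epsilon^2$, while
$$|x|=\mathsf{ReLU}(x)+\mathsf{ReLU}(-x)$$
preserves all distances between orbits.

The failure of the polynomial is typical, since no invariant that is differentiable at the origin can be bi-Lipschitz for a nontrivial action [CIM]. So piecewise linear invariants can do something that classical invariants cannot. The perfect behavior of $|x|$ is not typical. In general some distances must be stretched more than others, and the ratio of the largest to the smallest stretch is called the *distortion*.

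We prove that distortion $O(\sqrt{\log 2|G|})$ is always possible. To this end we blur each orbit with Gaussian noise and record the square root of the resulting density. No single noise level works for all pairs of orbits, and using all levels is too expensive. We let each vector choose about $\log|G|$ levels, by looking at how its own orbit grows. For the bound in terms of $\dim V$, we show that the orbits of an abelian group look like affine subspaces at most scales, and that these scales can be skipped.

### 1.2. Main contributions

1. We construct piecewise linear invariants with the distortion stated in the abstract. See Theorem 2.1.2 and Corollary 2.1.3.
2. We obtain a quantitative form of the control by normal subgroups from [GTW], realized by equivariant ReLU networks. See Corollary 2.2.1.
3. We show that cyclic groups of prime order already attain the bound in terms of $|G|$. See Section 3.

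**Remark 1.2.1.** Our theorem concerns what networks can represent. We give no useful bound on their width. We also do not know whether the factor $\sqrt{\log\dim V}$ is necessary.

### 1.3. Related work

The search for invariants of small distortion is the subject of *bilipschitz invariant theory* [CIM, BDMQV]. Max filters and coorbit maps are piecewise linear bi-Lipschitz invariants [CIMP, MQ, BT], with general distortion estimates that are polynomial in $|G|$. Eriksson-Bique [EB] proved a bound that depends only on $\dim V$, and is exponential in a power of it. As far as we know, both of our bounds are new even for arbitrary Lipschitz maps into Hilbert space.

Several ideas are borrowed. Indexing scales by volume growth is the *measured descent* of Krauthgamer, Lee, Mendel and Naor [KLMN]. Gaussian embeddings at several scales were used for flat tori in [HR, ART], where the bound $O(\sqrt{d\log d})$ is known in dimension $d$. The lower bound in Section 3 adapts the Fourier argument of Khot and Naor [KN]. That two hidden layers suffice is an application of [BHRSY].

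## 2. Stable invariants and piecewise linear maps

### 2.1. Distortion crash course

Throughout, $G$ is a finite group acting orthogonally on a nonzero finite dimensional Euclidean space $V$. The distance between two orbits is
$$d_G(x,y)=\min_{g\in G}|x-gy|.$$
Piecewise linear maps are continuous, have finitely many pieces, and take values in a finite dimensional Euclidean space. *Homogeneous* means $f(tx)=tf(x)$ for $t\ge0$. All constants in $O(\cdot)$ and $\gtrsim$ are absolute.

**Definition 2.1.1.** A map $f$ from $V$ to a Hilbert space has *distortion at most $L$* for $G$ if, for some $a>0$ and all $x,y\in V$,
$$a\,d_G(x,y)\le|f(x)-f(y)|\le La\,d_G(x,y).$$
Such a map is automatically $G$-invariant.

**Theorem 2.1.2 (Stable invariants).** *Let $A\subset G$ be an abelian normal subgroup, and let $n$ be the number of distinct characters of $A$ in $V\otimes\mathbb C$. There is a homogeneous piecewise linear map $f\colon V\to\mathbb R^m$ whose distortion for $G$ is*
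$$O\Big(\sqrt{\log[G:A]+n\log 2n}\Big).$$

The proof occupies Sections 2.3 to 2.8.

**Corollary 2.1.3.** *One can achieve distortion $O(\sqrt{\log 2|G|})$, and also distortion $O(\sqrt{d\log 2d})$ for $d=\dim V$.*

*Proof.* For the first bound take $A=1$, so that $n=1$. For the second we may assume that $V$ is faithful. By Jordan's theorem, a finite subgroup of $\mathsf{GL}_d(\mathbb C)$ has an abelian normal subgroup of index bounded in terms of $d$. Collins [Co] showed, using the classification of finite simple groups, that $(d+1)!$ is such a bound for $d\ge71$. Finally, $n\le d$. $\square$

### 2.2. Why is this useful?

Suppose that $d_G(x,y)\le|f(x)-f(y)|\le L\,d_G(x,y)$. Then every invariant $1$-Lipschitz map to a Euclidean space is of the form $\phi\circ f$ with $\phi$ again $1$-Lipschitz, by Kirszbraun's extension theorem. Conversely, every such composite is invariant and $L$-Lipschitz. Thus one fixed layer removes the symmetry from all invariant learning problems on $V$, at the price of a factor $L$ in robustness.

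Now let $K\subset G$ be a normal subgroup. An equivariant map to a representation on which $K$ acts trivially can remember at most the $K$-orbit of its input. A network can remember all of it, stably.

**Corollary 2.2.1 (Quantitative control by normal subgroups).** *There is a $G$-equivariant map $F\colon V\to\mathsf{Fun}(G/K,\mathbb R^m)$ whose distortion for $K$ is*
$$O\Big(\sqrt{\min(\log 2|K|,\ d\log 2d)}\Big).$$
*It is computed exactly by an equivariant ReLU network without biases, with two hidden layers that are sums of regular representations.*

*Proof.* Take $f$ from Corollary 2.1.3 for the group $K$, and put $F(x)(gK)=f(g^{-1}x)$. This is well defined and equivariant. Normality gives $d_K(g^{-1}x,g^{-1}y)=d_K(x,y)$, so $F$ inherits the distortion bound.

By [BHRSY], every continuous piecewise linear function is computed exactly by a ReLU network with two hidden layers. Take such a network for $F$. Since $F(x)=\lim_{t\to\infty}F(tx)/t$, its biases can be set to zero. Now use
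$$F(x)=\frac1{|G|}\sum_{g\in G}gF(g^{-1}x),$$
with one copy of the network for each $g$. The group permutes these copies freely. $\square$

### 2.3. Blurred orbits

Let $\xi$ denote a standard Gaussian vector. We use two standard estimates. In dimension $m$,
$$\mathbb P(|\xi|\ge t)\le e^{-t^2/8}\quad\text{for }t\ge2\sqrt m.\tag{1}$$
For a measurable set $E$, the Cauchy–Schwarz inequality gives
$$\mathbb P(v+\tau\xi\in E)\le\mathbb P(\tau\xi\in E)^{1/2}\,e^{|v|^2/2\tau^2}.\tag{2}$$

**Definition 2.3.1.** For $\tau>0$ let $p^G_{x,\tau}$ be the density of $gx+\tau\xi$, where $g\in G$ is uniform and independent of $\xi$. The *Hellinger distance* of two blurred orbits is
$$H^G_\tau(x,y)=\Big\|\sqrt{p^G_{x,\tau}}-\sqrt{p^G_{y,\tau}}\Big\|_2.$$
We drop $G$ or $\tau$ when they are clear.

**Lemma 2.3.2.** *The following hold.*

(a) *$H_\tau$ is a pseudometric, and $H_\tau\le\min(2,\,d_G/2\tau)$.*

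(b) *$H^G_\tau$ does not decrease if $\tau$ is decreased or $G$ is replaced by a subgroup.*

(c) *If $E$ has mass at most $\eta$ under both $p_x$ and $p_y$, then $\int_E|p_x-p_y|\le2\sqrt\eta\,H_\tau(x,y)$. In particular, $\|p_x-p_y\|_1\le2H_\tau(x,y)\le d_G(x,y)/\tau$.*

(d) *The map $\psi_G\colon V\to L^2(V)$, $x\mapsto\sqrt{p^G_{x,1}}$, is of class $C^1$.*

*Proof.* Applying the same random operation to two distributions does not increase their Hellinger distance. This gives (b). It also reduces (a) to $G=1$, where
$$H_\tau(x,y)^2=2-2e^{-|x-y|^2/8\tau^2}.$$
Part (c) is Cauchy–Schwarz applied to $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. For (d), the first two $x$-derivatives of $\sqrt{p_x(z)}$ are $O\big((1+|x|+|z|)^2\sqrt{p_x(z)}\big)$, so dominated convergence applies. $\square$

### 2.4. A piecewise linear layer for one scale

We now show that a piecewise linear map can see whatever the Hellinger distance sees. The noise level is an additional input.

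**Lemma 2.4.1.** *Let a finite group act orthogonally on a closed convex polyhedral cone $Q$. Let $\Theta$ be an invariant homogeneous map from $Q$ to a Hilbert space, of class $C^1$ away from $0$. For every $\epsilon>0$ there is an invariant homogeneous piecewise linear map $\Theta'$ such that $\Theta-\Theta'$ is $\epsilon$-Lipschitz. It vanishes on every face of $Q$ on which $\Theta$ vanishes.*

*Proof.* Triangulate $Q$ by simplicial cones. Refine their base simplices by edgewise subdivision [EG], which produces only finitely many shapes. Interpolate $\Theta$ linearly on the resulting cones. As the mesh tends to zero, the derivatives converge uniformly to that of $\Theta$. Since $Q$ is convex, the difference has small Lipschitz constant. Finally, average over the group. $\square$

**Proposition 2.4.2.** *For every $\epsilon>0$ there is a $1$-Lipschitz homogeneous piecewise linear map $\Phi\colon V\times[0,\infty)\to\mathbb R^m$, invariant in the first variable, such that*
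$$\tau H_\tau(x,y)\le C\,|\Phi(x,\tau)-\Phi(y,\tau')|+\epsilon\min\big(\tau,d_G(x,y)\big)$$
*for all $x,y\in V$, $\tau>0$ and $\tau'\ge0$. Here $C$ is an absolute constant.*

*Proof.* Embed $V$ isometrically and equivariantly in a permutation representation $\mathbb R^N$, using $x\mapsto|G|^{-1/2}(g^{-1}x)_{g\in G}$. This changes neither $d_G$ nor $H_\tau$. So assume that $G$ permutes the coordinates of $V=\mathbb R^N$.

*Step 1: a smooth homogeneous map.* Fix a smooth $\beta\colon(0,\infty)\to[0,1]$ that equals $1$ on $[1,2]$ and is supported in $[1/2,4]$. For a subgroup $K\subset G$ put
$$\Psi_K(u,\tau)=\Big(\beta(\tau/s_k)\,s_k\,\psi_K(u/s_k)\Big)_{k\in\mathbb Z},\qquad s_k=2^{-k}|(u,\tau)|.$$
At most four components are nonzero. For these we have
$$\tau/4\le s_k\le2\tau,\qquad|\nabla s_k|\le2,\qquad|u|\,|\nabla s_k|/s_k\le1.$$
Since $\psi_K$ has norm one and is $\frac12$-Lipschitz, the derivative of $\Psi_K$ is $O(1)$. Some $s_k$ lies in $[\tau/2,\tau]$. Hence $\tau/2\le|\Psi_K|\le4\tau$, and Lemma 2.3.2(b) gives
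$$|\Psi_K(u,\tau)-\Psi_K(u',\tau)|\ge\tfrac{\tau}{2}H^K_\tau(u,u')\quad\text{if }|u|=|u'|.\tag{3}$$

*Step 2: finitely many charts.* Lemma 2.4.1 applies only where $|u|/\tau$ is bounded. We arrange this by centering clusters of coordinates. For $1\le j\le M=N^4$ define a gate
$$\gamma_j(x,\tau)=\mathsf{ReLU}\Big(\tau-\sum_{i<i'}\mathsf{ReLU}\min\big(5^{-j}|x_i-x_{i'}|-\tau,\ 5\tau-5^{-j}|x_i-x_{i'}|\big)\Big).$$
Let $e_j$ be the number of differences $|x_i-x_{i'}|$ in $(5^j\tau,5^{j+1}\tau)$. Then $\sum_je_j\le N^2/2$, and $|\nabla\gamma_j|\le1+7e_j$ almost everywhere. In particular, $\gamma_j=\tau$ for at least half of the $j$.

If $\gamma_j>0$, then no difference lies in $[2\cdot5^j\tau,\,4\cdot5^j\tau]$. Thus $|x_i-x_{i'}|<2\cdot5^j\tau$ is an equivalence relation. Ordering its classes by the values of $x$ gives an ordered partition $\pi_j(x,\tau)$, which is locally constant. Let $u_j(x,\tau)$ be obtained from $x$ by subtracting the mean on each block.

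Choose a representative $\pi$ of each $G$-orbit of ordered partitions, and let $K$ be its stabilizer. Apply Lemma 2.4.1, with a small error $\epsilon'$, to
$$(u,\tau,\gamma)\mapsto\frac\gamma\tau\Psi_K(u,\tau)\quad\text{on}\quad\{|u|_\infty\le2\cdot5^M\tau,\ 0\le\gamma\le\tau\}.$$
The result $\Theta_\pi$ is $K$-invariant, $O(1)$-Lipschitz, and zero for $\gamma=0$.

We define $\Phi_j$ with values in the orthogonal sum of the targets of the $\Theta_\pi$. If $\gamma_j=0$, put $\Phi_j=0$. Otherwise choose $g$ such that $\pi=\pi_j(gx,\tau)$ is a representative, and put
$$\Phi_j(x,\tau)=\Theta_\pi\big(u_j(gx,\tau),\tau,\gamma_j(x,\tau)\big).$$
This is well defined, invariant, continuous and piecewise linear, with derivative $O(1+e_j)$. Since $\sum_j(1+e_j)^2=O(M)$, the map $\Phi_0=M^{-1/2}(\Phi_1,\dots,\Phi_M)$ is $O(1)$-Lipschitz.

*Step 3: rearrangements.* Suppose that $y$ is obtained by permuting the coordinates of $x$. Then $x$ and $y$ have the same gates. Fix $j$ with $\gamma_j=\tau$.

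If their partitions lie in different $G$-orbits, then $\Phi_j(x,\tau)$ and $\Phi_j(y,\tau)$ are orthogonal. For small $\epsilon'$ their distance is at least $\tau/4\ge\tau H_\tau(x,y)/8$.

Otherwise, move $x$ and $y$ by $G$ so that both partitions equal a representative $\pi$. Their block means then agree and form a $K$-fixed vector. So the centered vectors $u,u'$ satisfy
$$|u|=|u'|\quad\text{and}\quad H^K_\tau(u,u')=H^K_\tau(x,y)\ge H^G_\tau(x,y).$$
By (3),
$$|\Phi_j(x,\tau)-\Phi_j(y,\tau)|\ge\tfrac\tau2H^G_\tau(x,y)-\epsilon'd_K(x,y).$$
We have $d_K(x,y)\le2|u|\le C_N\tau$, with $C_N$ depending only on $N$. If $|x-gy|<\tau$, then $gy$ has the partition $\pi$, so $g\in K$. Hence $d_K(x,y)\le C_N\min(\tau,d_G(x,y))$.

Summing over $j$ and taking $\epsilon'$ small proves the required inequality for $\Phi_0$, for such pairs and $\tau'=\tau$.

*Step 4: general pairs.* Put $\Phi(x,\tau)=(\Phi_0(x,\tau),\mathrm{sort}(x),\tau)$, and let $\Delta=|\Phi(x,\tau)-\Phi(y,\tau')|$. Let $y'$ be the rearrangement of $x$ that is ordered like $y$. Then $|y-y'|\le\Delta$ and $|\tau-\tau'|\le\Delta$. Apply Step 3 to $x$ and $y'$. Passing from $(y',\tau)$ to $(y,\tau')$ costs $O(\Delta)$ in each term, by Lemma 2.3.2(a). Finally, divide $\Phi$ by an absolute constant. $\square$

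### 2.5. The scales of a vector

From now on we replace $V$ by $V\otimes\mathbb C$, which contains $V$ isometrically. We attach two kinds of scales to a vector. Both are constant on $G$-orbits.

The first kind comes from $G/A$, which acts isometrically on $(V/A,d_A)$. Let $T=\lfloor\log_2[G:A]\rfloor$.

**Definition 2.5.1.** Put $m_x(r)=\#\{g\in G/A\mid d_A(x,gx)\le r\}$, and
$$r_t(x)=\min\{r\mid m_x(r)\ge2^t\}\quad(0\le t\le T),\qquad\sigma_t(x)=\min_{t\le j\le T}\frac{r_j(x)}{\sqrt{j-t+1}}\quad(1\le t\le T).$$
We also put $r_{T+1}=\sigma_{T+1}=\infty$. Note that $r_0=0$.

**Lemma 2.5.2.** *Let $0\le k\le T$ and $s=\sigma_{k+1}(x)>0$.*

(a) *For all $R\ge0$ we have $m_x(R)\le2^{k+1+R^2/s^2}$.*

(b) *If $d_A(x,gx)+r_k(x)<s$, then $d_A(x,gx)\le2r_k(x)$.*

(c) *If $k<T$, there are at least $\max\big(1,\,r_{k+1}(x)^2/2s^2\big)$ indices $t$ with $s\le\sigma_t(x)\le\sqrt2\,s$.*

*Proof.* (a) Let $j$ be maximal with $r_j\le R$. Then $m_x(R)<2^{j+1}$ and $j-k\le R^2/s^2$.

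(b) Let $B\subset G/A$ consist of the elements moving $x$ by at most $r_k$. Both $B$ and $gB$ have at least $2^k$ elements, and all of these move $x$ by less than $s\le r_{k+1}$. Fewer than $2^{k+1}$ elements do so. Hence $B$ meets $gB$, and $g\in BB^{-1}$.

(c) Choose $j>k$ with $r_j^2=(j-k)s^2$. Every $t$ with $k<t\le k+\lceil(j-k)/2\rceil$ works. $\square$

The second kind comes from $A$. Write $V=V_1\oplus\dots\oplus V_n$ for the isotypic decomposition under $A$, and $x=(x_1,\dots,x_n)$. A vector $\alpha\in\mathbb R^n$ acts by $\alpha x=(\alpha_jx_j)_j$, and similarly for $e^{i\alpha}$. Put
$$\Lambda=\{\alpha\in\mathbb R^n\mid e^{i\alpha}\text{ acts as an element of }A\},\qquad|\alpha|_x=|\alpha x|.$$
Then $\Lambda$ is a lattice containing $2\pi\mathbb Z^n$. Since $A$ is normal, $G$ permutes the $V_j$ and preserves $\Lambda$.

Let $\Lambda_0=\Lambda\cap[-2\pi,2\pi]^n$, a finite set. Reducing coordinates towards zero modulo $2\pi$ shows:
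$$\text{every }\alpha\in\Lambda\text{ lies in the span of }\{\alpha'\in\Lambda_0:\ |\alpha'|_x\le|\alpha|_x\}.\tag{4}$$

**Definition 2.5.3.** The $2n$ *critical scales* of $x$ are the norms $|x_1|,\dots,|x_n|$, listed in increasing order, and the successive minima of $\Lambda$ for the seminorm $|\cdot|_x$.

By (4), the successive minima are attained in $\Lambda_0$.

### 2.6. Orbits of the abelian subgroup

**Notation 2.6.1.** Fix $x,y$ with $\delta=d_G(x,y)=|x-y|>0$. Put $\rho=\delta/100$ and $D=10^8n^2$.

Consider the $4n$ critical scales $\kappa$ of $x$ and $y$, with multiplicities. Their squares add up to at least $|x|^2+|y|^2\ge\delta^2/2$. So one of them, called $a$, satisfies
$$\sum_{\kappa<a}\kappa^2\le(\rho/2)^2<\sum_{\kappa\le a}\kappa^2.\tag{5}$$
Put $b=\max(D\delta,a/2)$. A critical scale is *small* if it is less than $a$, *large* if it exceeds $b$, and *medium* otherwise. By (5), no scale is both small and large. Let $h$ be the number of medium scales.

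For $z\in Gx\cup Gy$, let $z^\flat$ be obtained by deleting the components of small norm. Let $W_z$ be the span of $\{\alpha\in\Lambda:|\alpha|_z<a\}$. The *flattened orbit* of $z$ is the compact set
$$\mathcal O(z)=\{e^{i\alpha}z^\flat\mid\alpha\in\Lambda+W_z\}.$$
It depends only on $Az$.

By (5), $|z-z^\flat|\le\rho/2$. Moreover, every point of $W_z$ is within $|\cdot|_z$-distance $\rho/2$ of $\Lambda\cap W_z$. To see this, expand it in vectors attaining the small minima, and round the coefficients independently and without bias. Consequently,
$$\text{every point of }\mathcal O(z)\text{ is within }\rho\text{ of }Az.\tag{6}$$

Below the scale $b$, flattened orbits look like parallel affine subspaces, up to $O(h)$ exceptional dimensions. The next lemma makes this precise.

**Lemma 2.6.2.** *Let $z\in Gx\cup Gy$ and $I=\{j:|z_j|>b\}$. There are real subspaces $F\subset F'\subset\bigoplus_{j\in I}\mathbb Cz_j$ with $\dim F'/F\le h$ and the following properties.*

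(a) *For $f\in F$, the point $z^\flat+f$ is within $|f|^2/b$ of $\mathcal O(z)$.*

(b) *Let $\delta\le r\le b/100$, let $w\in Gx\cup Gy$ satisfy $d_A(z,w)\le r$, and let $\alpha\in\Lambda+W_w$. If $v$ and $e^{i\alpha}v$ are both within $r$ of $z$, then the $I$-part of $e^{i\alpha}v-v$ is within $9r^2/b$ of $F'$.*

*Proof.* Let $W\subset W_z$ be defined by $\alpha_j=0$ whenever $|z_j|$ is medium. Let $W'$ be the span of $\{\alpha\in\Lambda:|\alpha|_z\le b\}$. Then $\dim W'/W\le h$. Put $F=iWz_I$ and $F'=iW'z_I$, where $z_I$ is the $I$-part of $z$. For all $\alpha\in\mathbb R^n$,
$$|e^{i\alpha}z_I-z_I-i\alpha z_I|\le\tfrac12\sum_{j\in I}\alpha_j^2|z_j|\le|\alpha z_I|^2/2b.\tag{7}$$
This proves (a).

For (b) we may take $\alpha\in[-\pi,\pi]^n$. Then
$$|\alpha|_z\le\tfrac\pi2|e^{i\alpha}z-z|\le\pi r,\qquad\text{and hence}\qquad|\alpha|_w\le2\pi r.$$
We claim that $\alpha\in W'$. A vector of $\Lambda_0$ with $|\cdot|_w\le8r$ has $|\cdot|_z\le8r+2\pi r\le b$. By (4), every lattice vector with $|\cdot|_w\le8r$ therefore lies in $W'$. In particular $W_w\subset W'$. By the rounding argument above, $\alpha$ differs from such a lattice vector by an element of $W_w$. The claim follows.

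Finally, $|\alpha_j|\le\pi r/b$ for $j\in I$, so the $I$-part of $(e^{i\alpha}-1)(v-z)$ has norm at most $\pi r^2/b$. Adding the error in (7) gives (b). $\square$

**Lemma 2.6.3 (Distant orbits).** *Let $z,w\in Gx\cup Gy$ and $0<\tau\le b/D$. Assume that*
$$R=d_A(z,w)\ge\max\big(\delta,\ 20\tau\sqrt{h+1}\big)\quad\text{and}\quad|z_0-z^\flat|\le R/32.$$
*Then $z_0+\tau\xi$ is at least as close to $\mathcal O(w)$ as to $\mathcal O(z)$ with probability at most $2e^{-R^2/300\tau^2}$.*

*Proof.* By (2), it suffices to prove the bound $2e^{-R^2/128\tau^2}$ for $z_0=z^\flat$. We may assume that $|z-w|=R$. Both flattened orbits lie in $\bigoplus_j(\mathbb Cz_j+\mathbb Cw_j)$, which has real dimension at most $4n$. We replace $\xi$ by its projection to this space.

By (6), the flattened orbits are at distance at least $0.9R$. So the event implies $|\xi|\ge R/4\tau$. If $R\ge16\sqrt n\,\tau$, we are done by (1).

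Assume $R<16\sqrt n\,\tau$. We discard the event $|\xi|>4\sqrt n$, which has probability at most $e^{-2n}\le e^{-R^2/128\tau^2}$. Put $r=20\sqrt n\,\tau$ and $\eta=9r^2/b\le10^{-4}\tau/n$. With the notation of Lemma 2.6.2, let
$$F''=F'+\mathbb R(w^\flat-z^\flat)+\sum_{j\notin I}\mathbb Cw^\flat_j.$$
If $j\notin I$ and $w_j^\flat\ne0$, then $|z_j|$ or $|w_j|$ is medium, because a small and a large scale differ by more than $r$. Hence $\dim F''/F\le5h+1$.

Suppose that $w'\in\mathcal O(w)$ is at least as close to $z^\flat+\tau\xi$ as $\mathcal O(z)$ is. Then $w'$ and $w^\flat$ are within $r$ of $z$. By Lemma 2.6.2(b), $w'-z^\flat$ is within $\eta$ of $F''$.

Let $\Pi$ be the orthogonal projection to $F^\perp$, and let $q$ be the projection of $w'-z^\flat$ to $F''\cap F^\perp$. We apply Lemma 2.6.2(a) to the $F$-components of $w'-z^\flat$ and of $\tau\xi$. This gives
$$|q|\ge0.9R-2\eta\qquad\text{and}\qquad|\tau\Pi\xi-q|\le|\tau\Pi\xi|+2\eta.$$
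Squaring the second inequality yields $|q|^2\le2\tau\langle\xi,q\rangle+\tau^2$. So the projection of $\xi$ to the fixed space $F''\cap F^\perp$ has norm at least $R/4\tau$. Since $(R/4\tau)^2\ge4(5h+1)$, the estimate (1) bounds the probability of this by $e^{-R^2/128\tau^2}$. $\square$

**Lemma 2.6.4 (Nearby orbits).** *If $h=0$ and $\delta\le\tau\le b/D$, then $\|p^A_{x,\tau}-p^A_{y,\tau}\|_1\ge\delta/2\tau$.*

*Proof.* Use Lemma 2.6.2 with $z=w=x$, so that $F=F'$. Outside $I$, all components of $x$ and $y$ are small. Write $(y-x)_I=f+u$ with $f\in F$ and $u\perp F$. By Lemma 2.6.2(a) and (6),
$$\delta=d_A(x,y)\le|u|+\rho/2+\delta^2/b+\rho.$$
So $|u|\ge0.9\delta$. Put $e=u/|u|$ and
$$\phi_0(v)=\operatorname{sgn}\big\langle v-\tfrac{x+y}2,e\big\rangle.$$
The expectations of $\phi_0(y+\tau\xi)$ and $\phi_0(x+\tau\xi)$ differ by
$$2\,\mathbb P\big(|\langle\xi,e\rangle|\le|u|/2\tau\big)\ge0.7|u|/\tau\ge0.6\,\delta/\tau.$$

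We now make this test invariant. As before, project to the $A$-stable space $\bigoplus_j(\mathbb Cx_j+\mathbb Cy_j)$. Put $\phi(v)=\phi_0(v')$, where $v'$ is the point of $Av$ nearest to $x$, with ties broken lexicographically.

If $|v-x|\le100\sqrt n\,\tau$, then Lemma 2.6.2(b) gives $|\langle v'-v,e\rangle|\le10^{-3}\tau$. So $\{\phi\ne\phi_0\}$ has probability at most $1/400$ under both Gaussians. By Lemma 2.3.2(c) for the trivial group, replacing $\phi_0$ by $\phi$ changes the difference of expectations by at most $\delta/10\tau$. Since $\phi$ is $A$-invariant and $|\phi|\le1$, the claim follows. $\square$

### 2.7. Orbits of the whole group

We keep Notation 2.6.1.

**Proposition 2.7.1.** *There is an absolute constant $0<c\le1/200$ with the following property. Suppose that $r_k(x),r_k(y)\le\rho$, and let $s=\sigma_{k+1}(x)$ and $0<\tau\le cs$.*

(a) *If $\tau\sqrt{h+1}\le c\delta$, then $H_\tau(x,y)\ge1/2$.*

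(b) *If $h=0$ and $\delta\le\tau\le b/D$, then $H_\tau(x,y)\ge\delta/8\tau$.*

*Proof.* Consider a finite family of numbers $R_j\ge\tau/2c$ such that, for every $R$, at most $2\cdot2^{9R^2/s^2}$ of them are at most $R$. Grouping them by the integer part of $R_j/\tau$ gives
$$\sum_j2e^{-R_j^2/300\tau^2}\le\sum_{l\ge\lfloor1/2c\rfloor}4\cdot2^{9c^2(l+1)^2}e^{-l^2/300}\le\frac1{100},\tag{8}$$
once $c$ is small enough. This fixes $c$.

(a) Choose maximal subsets $X\subset Gx$ and $Y\subset Gy$ whose points have mutual $d_A$-distances greater than $2\rho$. Given $v\in V$, find the nearest flattened orbit $\mathcal O(z)$ with $z\in X\cup Y$. Answer "$x$" if $z\in X$, and "$y$" otherwise.

Fix $z\in X$ and $R\ge\delta$. We count the $w\in Y$ with $d_A(z,w)\le R$. The sets
$$\{g\in G/A\mid d_A(gy,w)\le\rho\}$$
are disjoint and have at least $2^k$ elements each. Their elements satisfy $d_A(gx,z)\le\delta+\rho+R\le3R$. By Lemma 2.5.2(a), the number of such $w$ is at most
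$$m_x(3R)/2^k\le2\cdot2^{9R^2/s^2}.$$
The same count holds for $z\in Y$ and $w\in X$. In that case use $gx$ in the definition of the sets, and compare $z$ with a point of $Gx$ at distance $\delta$.

Every $z_0\in Gx$ is within $3\rho\le\delta/32$ of $z^\flat$ for some $z\in AX$, and similarly for $Gy$. By Lemma 2.6.3 and (8), our answer for $z_0+\tau\xi$ is wrong with probability at most $1/100$. Hence $\|p_x-p_y\|_1\ge1$, and Lemma 2.3.2(c) gives (a).

(b) Let $K=\{g\in G/A\mid d_A(x,gx)\le2\rho\}$. By Lemma 2.5.2(b), every $g\notin K$ moves $x$ by at least $s-\rho$. Since $\delta\le cs$, it follows that $K$ is a subgroup, and $2^k\le|K|<2^{k+1}$.

At least $2^k$ elements move $y$ by at most $\rho$. They move $x$ by at most $\rho+2\delta$, so they lie in $K$ and fill more than half of it. Every element of $K$ is therefore a product of two of them, and moves $y$ by at most $2\rho$.

Choose representatives $g_1,\dots,g_q\in G$ of the left cosets of $K$, and put $\Delta_j=p^A_{g_jx}-p^A_{g_jy}$. Replacing each group element by its representative and using Lemma 2.3.2(c), we get
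$$\|p^G_x-p^G_y\|_1\ge\Big\|\frac1q\sum_j\Delta_j\Big\|_1-\frac{4\rho}\tau.$$

Let $E_j$ be the set of points strictly closer to $\mathcal O(g_jx)$ than to every other $\mathcal O(g_{j'}x)$. These sets are disjoint and $A$-invariant. For fixed $j$, the distances $d_A(g_jx,g_{j'}x)$ with $j'\ne j$ are at least $s/2$, and at most $m_x(R+2\rho)/|K|$ of them are at most $R$. So Lemma 2.6.3 and (8) show that the complement of $E_j$ has mass at most $1/100$ under both $p^A_{g_jx}$ and $p^A_{g_jy}$.

By Lemma 2.3.2(c), $\int_{V\setminus E_j}|\Delta_j|\le\delta/10\tau$. By Lemma 2.6.4, $\|\Delta_j\|_1\ge\delta/2\tau$. Therefore
$$\Big\|\sum_j\Delta_j\Big\|_1\ge\sum_j\Big(\|\Delta_j\|_1-2\int_{V\setminus E_j}|\Delta_j|\Big)\ge0.3\,q\,\delta/\tau.$$
Thus $\|p^G_x-p^G_y\|_1\ge\delta/4\tau$, which gives (b). $\square$

### 2.8. Putting the scales together

*Proof of Theorem 2.1.2.* We first make the scales piecewise linear. By Lemma 2.4.1 there is a $G$-invariant homogeneous piecewise linear function $\nu$ on $V$ such that $\nu-|\cdot|$ is $\frac12$-Lipschitz.

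The numbers $r_t$, $\sigma_t$ and the critical scales $\kappa_1,\dots,\kappa_{2n}$ are finite max-min expressions in the norms $|x-gx|$, $|x_j|$ and $|\alpha x|$ for $\alpha\in\Lambda_0$, with positive coefficients at most one. Replace the norm by $\nu$ in these expressions, and mark the results with a tilde. The new functions are invariant, homogeneous, piecewise linear and $O(1)$-Lipschitz. Each lies between $\frac12$ and $\frac32$ times the old one.

Take $\Phi$ from Proposition 2.4.2 with $\epsilon=1/16$, and put $l_0=\lceil\log_2(10D\sqrt n/c)\rceil=O(\log2n)$. Let $f(x)$ be the list of
$$\tilde r_t(x),\qquad\Phi\big(x,\tfrac{c^2}3\tilde\sigma_t(x)\big),\qquad\Phi\big(x,2^{-l}\tilde\kappa_j(x)\big),$$
for $1\le t\le T$, $1\le j\le2n$ and $0\le l\le l_0$. There are $O(T+n\log2n)$ blocks, each invariant and $O(1)$-Lipschitz. Hence
$$|f(x)-f(y)|=O\big(\sqrt{T+n\log2n}\big)\,d_G(x,y).$$

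It remains to prove $|f(x)-f(y)|\gtrsim\delta$ in the setting of Notation 2.6.1. Let $k$ be maximal with $r_k(x)\le\delta/1000$. If $r_k(y)>\rho$, then $k\ge1$ and $\tilde r_k(y)-\tilde r_k(x)>\delta/300$, so we are done. Otherwise Proposition 2.7.1 applies, with $s=\sigma_{k+1}(x)>0$. Put
$$\tau_*=\begin{cases}c\delta/\sqrt{h+1}&\text{if }h\ge1,\\ b/D&\text{if }h=0.\end{cases}$$

***Claim.*** *If a $\Phi$-block has noise level $0<\tau\le\min(\tau_*,c^2s)$ at $x$ or at $y$, then its values at $x$ and $y$ differ by $\gtrsim\min(\tau,\delta)$.*

*Proof of the Claim.* By Proposition 2.4.2, it suffices to show that $\tau H_\tau(x,y)\ge\min(\tau,\delta)/8$. If $h\ge1$ or $\tau\le c\delta$, use Proposition 2.7.1(a). If $h=0$ and $\tau\ge\delta$, use Proposition 2.7.1(b). In the remaining case $h=0$ and $c\delta<\tau<\delta$. Then $\delta\le cs$, so $H_\tau\ge H_\delta\ge1/8$ by Proposition 2.7.1(b). $\square$

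Suppose first that $c^2s<\tau_*$. Then $k<T$ and $r_{k+1}(x)>\delta/1000$. By Lemma 2.5.2(c), there are $\gtrsim\max(1,\delta^2/s^2)$ blocks of the second kind whose noise level at $x$ lies in $[c^2s/6,\,c^2s]$. The Claim gives
$$|f(x)-f(y)|^2\gtrsim\max(1,\delta^2/s^2)\min(s,\delta)^2=\delta^2.$$

Suppose now that $\tau_*\le c^2s$. Let $\kappa$ be a critical scale of $x$ or $y$ with $0<\kappa\le2b$. By the choice of $l_0$, it supplies a block of the third kind with noise level between $\frac12\min(\kappa,\tau_*)$ and $\min(\kappa,\tau_*)$. Each block is supplied at most twice, once by $x$ and once by $y$. The Claim gives
$$|f(x)-f(y)|^2\gtrsim\sum_{\kappa\le2b}\min(\kappa,\tau_*,\delta)^2.$$
Recall that $a\le2b$. There are three cases.

- If $h=0$, then $a>b$ and $\tau_*\ge\delta$. The term $\kappa=a$ equals $\delta^2$.
- If $h\ge1$ and $a\le\tau_*$, the terms with $\kappa\le a$ add up to more than $(\rho/2)^2$, by (5).
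- If $h\ge1$ and $a>\tau_*$, the medium scales contribute $h\tau_*^2\ge c^2\delta^2/2$.

In all cases $|f(x)-f(y)|\gtrsim\delta$. $\square$

## 3. Example: cyclic groups

Let $C_p=\mathbb Z/p\mathbb Z$ for a prime $p\ge5$. Its nontrivial simple real representations are the planes $L_k=\mathbb C$ on which the generator acts by $e^{2\pi ik/p}$. A sum of about $\log p$ of these planes is already as hard as Corollary 2.1.3 allows. The frequencies are chosen to have no short integer relation, so that every invariant has to oscillate quickly. This is the method of [KN].

**Proposition 3.1 (Sharpness).** *Let $n=\lfloor\log_5p\rfloor$. There is a representation $V=L_{k_1}\oplus\dots\oplus L_{k_n}$ of $C_p$ such that every map from $V$ to a Hilbert space has distortion $\gtrsim\sqrt n$ for $C_p$.*

*Proof.* The number of $\chi\in\mathbb Z^n$ with $|\chi|^2\le n$ is at most
$$\Big(e\sum_{j\in\mathbb Z}e^{-j^2}\Big)^n<5^n\le p.$$
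A nonzero such $\chi$ satisfies $\chi\cdot k\equiv0\bmod p$ for a fraction $1/p$ of all $k\in(\mathbb Z/p\mathbb Z)^n$. So we can choose $k$ satisfying none of these congruences. In particular, all $k_j$ are nonzero.

Suppose that $d_{C_p}(x,y)\le|f(x)-f(y)|\le L\,d_{C_p}(x,y)$. Restrict $f$ to the torus $\{|x_j|=1\text{ for all }j\}$, and let $x,y$ be independent uniform points on it. By invariance, every nonconstant Fourier mode $\chi$ of $f$ has $|\chi|^2>n$. Writing $\partial_j$ for the angular derivatives, Parseval's identity gives
$$\mathbb E|f(x)-f(y)|^2=2\sum_{\chi\ne0}|\hat f(\chi)|^2\le\frac2n\sum_{j=1}^n\mathbb E|\partial_jf|^2\le2L^2.$$

On the other hand, choose an absolute constant $\lambda>0$ with $\mathbb E\,e^{-\lambda|x_1-y_1|^2}\le1/200$. Markov's inequality and a union bound over $C_p$ give
$$\mathbb P\big(d_{C_p}(x,y)^2\le n/\lambda\big)\le p\,(e/200)^n\le5^{n+1}(e/200)^n\le\tfrac12.$$
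Hence $n/2\lambda\le2L^2$. $\square$

Here $n$ is comparable to both $\log|C_p|$ and $\dim V=2n$. Thus the worst distortion over all representations of groups of order at most $N$ is $\Theta(\sqrt{\log N})$, whether one allows arbitrary maps or only equivariant ReLU networks. In dimension $d$, the worst distortion lies between $\Omega(\sqrt d)$ and $O(\sqrt{d\log 2d})$.
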